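# A Short Proof That Optimal Reduced-Order Approximations of a Probability Distribution are Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a probability distribution on $n$ symbols has to be replaced by one on $m < n$ symbols, an obvious method is to aggregate it, that is, to merge symbols and add their probabilities. Vidyasagar proved that, in the variation of information metric, every optimal approximation arises in this way. In this paper we give a short, self-contained proof of that theorem. Starting from an optimal joint distribution, we send each original symbol to the reduced symbol under which it is most likely. One application of $\log t \le t-1$ then shows that the resulting aggregation is strictly closer than the given approximation, unless the latter was already an aggregation. No perturbation, convexity of mutual information, or extreme point argument is needed, and zero probabilities are allowed.

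# 1 Introduction

## 1.1 Motivation

To judge how well a finely quantized i.i.d. signal is represented by a coarser one, one needs a distance between probability distributions on sets of different sizes. In [10], Vidyasagar defines such a distance $d(\boldsymbol\phi,\boldsymbol\psi)$ as the least value of
$$H(X|Y)+H(Y|X)$$
over all pairs of random variables $X,Y$ with distributions $\boldsymbol\phi,\boldsymbol\psi$. The main structural result of that paper, [10, Theorem 8], states that a lower-order distribution that is not an aggregation of $\boldsymbol\phi$ can always be strictly improved. Order reduction thereby becomes the finite problem of finding an aggregation of maximum entropy. This problem is studied further by Cicalese, Gargano and Vaccaro [2].

The proof in [10] perturbs two entries of a matrix of conditional probabilities. It uses a renormalization lemma to reduce the change in distance to a function of one variable, and a calculus lemma to show that this function is smallest at an endpoint. This suggests the question: *Can one simply write down a better aggregation and check it directly?*

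## 1.2 A General Observation

The two terms of the distance play different roles. If $\boldsymbol\psi$ is not an aggregation, then $H(Y|X)$ is positive, and it drops to zero when $Y$ is replaced by any function of $X$. So it is enough to find a function $f$, with values in the alphabet of $Y$, such that
$$H(X|f(X)) \le H(X|Y). \tag{1}$$

It is known that such a function exists. It is the statement that a deterministic channel maximizes mutual information for a given input distribution and output alphabet; see Kurkoski and Yagi [7, Lemma 1], Kovačević, Stanojević and Šenk [6, Section 3.2], and Geiger and Amjad [4, Theorem 2]. This gives the shortest route to the theorem from earlier results that we know of. It rests on three ingredients:

1. Mutual information is convex in the channel. This is usually deduced from the joint convexity of relative entropy, and that in turn from the log-sum inequality [3, Section 2.7].
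2. The stochastic matrices form a polytope whose vertices are deterministic.
3. A convex function on a polytope attains its maximum at a vertex.

That argument does not say which function to take.

## 1.3 Contributions of the Paper

We prove the theorem without these three ingredients and without the lemmas of [10]. We let $f(i)$ be a maximum likelihood estimate of $Y$ from the observation $X=i$, and verify (1) in a single display. The only analytic fact used there is $\log t\le t-1$, the same elementary fact that underlies the log-sum inequality. The proof also makes the better aggregation explicit once an optimal joint distribution is given.

The tools are classical. The rule defining $f$ is the assignment step of Lloyd's algorithm [8] with logarithmic loss. It appears in Chou's partitioning algorithm [1] and as the winner-take-all assignment of Kearns, Mansour and Ng [5]. The estimate is the usual proof of Gibbs' inequality. Our contribution is to observe that one such step, applied to an optimal joint distribution, proves the whole of [10, Theorem 8].

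# 2 The Variation of Information Metric

## 2.1 Concepts from Information Theory

Let $\mathbb A=\{1,\dots,n\}$ and $\mathbb B=\{1,\dots,m\}$, and let $\mathbb S_n,\mathbb S_m$ be the sets of probability distributions on them, written as row vectors. Logarithms are natural; another base only rescales the distance. Expectations are sums over outcomes of positive probability.

A **coupling** of $\boldsymbol\phi\in\mathbb S_n$ and $\boldsymbol\psi\in\mathbb S_m$ is a pair $(X,Y)$ with these marginal distributions. Its conditional probabilities are the stochastic matrices $P,Q$ with entries
$$p_{ij}=\Pr\{Y=j\mid X=i\},\qquad q_{ji}=\Pr\{X=i\mid Y=j\}.$$
We put $p_{ij}=\psi_j$ when $\phi_i=0$, and $q_{ji}=\phi_i$ when $\psi_j=0$. The entropy and the conditional entropies are
$$H(\boldsymbol\phi)=-\mathbb E\log\phi_X,\qquad H(Y|X)=-\mathbb E\log p_{XY},\qquad H(X|Y)=-\mathbb E\log q_{YX}.$$
Since $p_{XY}\le1$, we have $H(Y|X)\ge0$, with equality exactly when $Y$ is almost surely a function of $X$.

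## 2.2 The Metric

The following definition from [10] builds on the variation of information of Meilă [9].

**Definition 1** *For $\boldsymbol\phi\in\mathbb S_n$ and $\boldsymbol\psi\in\mathbb S_m$, let*
$$d(\boldsymbol\phi,\boldsymbol\psi)=\min\,[H(X|Y)+H(Y|X)],\qquad V(\boldsymbol\phi,\boldsymbol\psi)=\min H(Y|X),$$
*where both minima are over all couplings.*

The minima exist by compactness and continuity. Taking logarithms and expectations in $\phi_Xp_{XY}=\psi_Yq_{YX}$ gives $H(X|Y)-H(Y|X)=H(\boldsymbol\phi)-H(\boldsymbol\psi)$. So the same couplings minimize both conditional entropies, and
$$d(\boldsymbol\phi,\boldsymbol\psi)=V(\boldsymbol\phi,\boldsymbol\psi)+V(\boldsymbol\psi,\boldsymbol\phi)=H(\boldsymbol\phi)-H(\boldsymbol\psi)+2V(\boldsymbol\phi,\boldsymbol\psi). \tag{2}$$
The middle expression is the form in which $d$ is defined in [10].

For completeness we recall why $d$ is a pseudometric [10, Theorem 2], although this is not needed below. Nonnegativity and symmetry are immediate. For the triangle inequality, let $P$ and $R$ be matrices of conditional probabilities attaining $V(\boldsymbol\phi,\boldsymbol\psi)$ and $V(\boldsymbol\psi,\boldsymbol\xi)$. Chain them as in [10], so that $\boldsymbol\phi PR=\boldsymbol\xi$. Since $(PR)_{ik}\ge p_{ij}r_{jk}$, summing over triples of positive weight gives
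$$V(\boldsymbol\phi,\boldsymbol\xi)\le-\sum_{i,j,k}\phi_ip_{ij}r_{jk}\log (PR)_{ik}\le-\sum_{i,j,k}\phi_ip_{ij}r_{jk}\log(p_{ij}r_{jk})=V(\boldsymbol\phi,\boldsymbol\psi)+V(\boldsymbol\psi,\boldsymbol\xi).$$
Now add the same inequality with $\boldsymbol\phi$ and $\boldsymbol\xi$ interchanged.

# 3 Optimal Order Reduction

## 3.1 The Aggregation Theorem

**Definition 2** *A distribution $\boldsymbol\psi\in\mathbb S_m$ is an **aggregation** of $\boldsymbol\phi\in\mathbb S_n$ if there is a map $f:\mathbb A\to\mathbb B$ such that $\psi_j=\sum_{i:f(i)=j}\phi_i$ for every $j$.*

Here a block $f^{-1}(j)$ may be empty. Section 3.2 shows that the theorem also holds if empty blocks are forbidden.

**Theorem 1** *Let $m<n$, $\boldsymbol\phi\in\mathbb S_n$ and $\boldsymbol\psi\in\mathbb S_m$. If $\boldsymbol\psi$ is not an aggregation of $\boldsymbol\phi$, then some aggregation $\boldsymbol\psi'\in\mathbb S_m$ of $\boldsymbol\phi$ satisfies $d(\boldsymbol\phi,\boldsymbol\psi')<d(\boldsymbol\phi,\boldsymbol\psi)$.*

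**Proof:** Let $(X,Y)$ be a coupling that attains $d(\boldsymbol\phi,\boldsymbol\psi)$. For each $i$, let $f(i)$ be an index $j$ that maximizes $q_{ji}$. Put $Z=f(X)$, and let $\boldsymbol\psi'$ be the distribution of $Z$. Then $H(Z|X)=0$ and $H(X|Z)=\mathbb E\log(\psi'_Z/\phi_X)$. Using $q_{YX}\le q_{ZX}$ and $\log t\le t-1$, we get
$$H(X|Z)-H(X|Y)=\mathbb E\log\frac{\psi'_Z\,q_{YX}}{\phi_X}\le\mathbb E\left[\frac{\psi'_Z\,q_{ZX}}{\phi_X}\right]-1=\sum_j\psi'_j\sum_{i:f(i)=j}q_{ji}-1\le0, \tag{3}$$
because each inner sum is at most one. (Indices with $\phi_i=0$ have $q_{ji}=0$ and contribute nothing.)

Since $\boldsymbol\psi$ is not an aggregation, $Y$ is not almost surely a function of $X$, so $H(Y|X)>0$. Therefore
$$d(\boldsymbol\phi,\boldsymbol\psi')\le H(X|Z)\le H(X|Y)<H(X|Y)+H(Y|X)=d(\boldsymbol\phi,\boldsymbol\psi). \qquad ∎$$

The description of the optimal approximations in [10, Section 6.2] follows at once.

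**Corollary 1** *Let $m<n$ and $\boldsymbol\phi\in\mathbb S_n$. The minimizers of $d(\boldsymbol\phi,\cdot)$ over $\mathbb S_m$ are exactly the aggregations of $\boldsymbol\phi$ in $\mathbb S_m$ that have the largest entropy.*

**Proof:** There are finitely many aggregations, and by Theorem 1 every other distribution is strictly worse than one of them. For an aggregation $\boldsymbol\alpha$ we have $V(\boldsymbol\phi,\boldsymbol\alpha)=0$, so (2) gives $d(\boldsymbol\phi,\boldsymbol\alpha)=H(\boldsymbol\phi)-H(\boldsymbol\alpha)$. ∎

## 3.2 A Remark on Empty Blocks

The definition in [10] refers to a partition into $m$ sets, without saying whether they may be empty. Call an aggregation *proper* if it can be realized with no empty block. We check that Theorem 1 remains true with "proper aggregation" in both the hypothesis and the conclusion.

Take any aggregation $\boldsymbol\alpha$ and a partition realizing it. If a block is empty, choose another block with at least two indices, which exists since $n>m$. Move its lightest index, of mass $a$, into the empty block, leaving mass $b\ge a$ behind. If $a=0$, the distribution does not change. If $a>0$, its entropy increases by
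$$a\log\frac{a+b}{a}+b\log\frac{a+b}{b}>0,$$
so its distance from $\boldsymbol\phi$ decreases by (2). Repeating this step yields a proper aggregation that either equals $\boldsymbol\alpha$ or is strictly closer to $\boldsymbol\phi$.

Now suppose $\boldsymbol\psi$ is not a proper aggregation. Apply the procedure to $\boldsymbol\psi$ itself if it is an aggregation, and to the $\boldsymbol\psi'$ of Theorem 1 otherwise. In both cases the result is a proper aggregation that is strictly closer than $\boldsymbol\psi$.

## 3.3 Illustrative Example

Inequality (3) holds for every coupling, optimal or not, and $f$ can be read off from the coupling in $O(nm)$ operations. It matters, however, that $f(i)$ maximizes $q_{ji}$ and not $p_{ij}$.

**Example 1** *Let $\boldsymbol\phi$ be uniform on four symbols, let $\boldsymbol\psi=[\,8/9\ \ 1/9\,]$, and consider the joint distribution*
$$\frac1{36}\begin{bmatrix}9&9&9&5\\0&0&0&4\end{bmatrix}^{T}.$$
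*Here $H(X|Y)\approx1.2092$ and $H(Y|X)\approx0.1717$, so $d(\boldsymbol\phi,\boldsymbol\psi)<1.382$.*

*Maximizing $p_{ij}$ sends all four symbols to $1$. This gives the aggregation $[\,1\ \ 0\,]$ at distance $\log4\approx1.3863$, which is worse than $\boldsymbol\psi$. Maximizing $q_{ji}$ sends the fourth symbol to $2$ and the others to $1$. This gives $\boldsymbol\psi'=[\,3/4\ \ 1/4\,]$ at distance $\tfrac34\log3\approx0.8240$.*

# 4 Conclusions

We have reproved, for arbitrary distributions on finite sets, that all optimal reduced-order approximations in the variation of information metric are aggregations. The proof consists of one maximum likelihood assignment, which removes one term of the distance, and one use of $\log t\le t-1$, which shows that the other term does not grow. The computational picture is unchanged: finding an optimal coupling and finding an aggregation of maximum entropy are both NP-hard [2, 6, 10].
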